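# The extendability degree of random Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric extensions of the random quantum covariance matrices of Leppäjärvi, Nechita and Sengupta, in their large-$n$ normalization with a fixed variance parameter. Split the $n$ modes deterministically as $m+l$ and put $s=\min(m,l)$. We prove that, with probability arbitrarily close to one, the state is $k$-extendable with respect to the $l$-mode party for $k$ of order $l/(\sqrt s+sn^{-1/3})$. This order cannot be improved. A matching upper bound holds with probability bounded away from zero for every sequence of bipartitions, and with probability arbitrarily close to one when $s\gg n^{2/3}$. For an even split, the extendability degree is therefore of order $n^{1/3}$. For $s\ll n^{2/3}$ we compute its limit laws.

**Keywords.** Gaussian state, extendability, entanglement, random matrices, spectral edge.

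## 1. Introduction

A state of $AB$ is $k$-extendable if it is a marginal of a state of $AB_1\cdots B_k$ that is symmetric in the copies of $B$. It is separable exactly when this holds for all $k$ [DPS, BPS]. The largest possible $k$ measures how weak the entanglement is, and how far one must go in this hierarchy to detect it. We study it for the ensemble introduced in [LNS].

**Definition.** Fix $\sigma>0$. Let $G$ be a $2n\times2n$ GOE matrix with off-diagonal variance $\sigma^2/2n$, and let $J_{2n}$ be the standard symplectic form. The normalized *random quantum covariance matrix* (RQCM) is
$$S=G+\lambda_{\max}(\mathrm iJ_{2n}-G)\,I_{2n}.$$
Give the first $m\ge1$ modes to $A$ and the other $l=n-m\ge1$ to $B$. The *extendability degree* $k^*\in\{1,2,\dots,\infty\}$ is the supremum of the $k$ for which the Gaussian state with covariance $S$ is $k$-extendable with respect to $B$.

It is proved in [LNS] that, for every $\epsilon>0$, the matrix $S+\epsilon I$ has positive partial transpose for large $n$. The entanglement of $S$ itself is explored there by simulation, and its analysis is left open. The simulated degree grows with $n$ for even splits, does not grow when $l=2$, and depends strongly on which party is the larger one.

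These trends match a single formula. Put
$$s=\min(m,l),\qquad \kappa=\frac{l}{\sqrt s+s\,n^{-1/3}} .$$
Thus $\kappa\asymp1$ for fixed $l$, $\kappa\asymp n^{1/3}$ for $m=l$, and $\kappa\asymp n$ for fixed $m$. For fixed $\sigma$, deterministic $m=m(n)$ and $n\to\infty$, we show that:

- $k^*\ge c\kappa$ with probability arbitrarily close to one, if $c$ is small enough (Theorem 5.3);
- if $s/n^{2/3}\to\infty$, then $k^*\le C\kappa$ with probability arbitrarily close to one, if $C$ is large enough (Theorem 6.3);
- in all cases, $k^*\le C\kappa$ with probability bounded away from zero, for some $C$ (Theorem 6.4);
- if $l$ is fixed, or $m$ is fixed, or $1\ll s\ll n^{2/3}$, then $\kappa/k^*$ has an explicit limit law (Theorem 6.2).

No noise is added and no logarithms are lost. In particular, an evenly split RQCM is entangled with probability tending to one, yet passes any prescribed level $k=o(n^{1/3})$ with probability tending to one.

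Section 2 turns extendability into a comparison of largest eigenvalues along a circle of matrices. Section 3 develops a stochastic flow that controls all these eigenvalues together, and Section 4 applies it to the top eigenvector. Section 5 proves the lower bound, and Section 6 proves that it is sharp.

## 2. Gaussian states and their extendability

Put $N=2n$, $T=\sigma^2$ and $W=-G$. Write $K=\mathrm iJ_{2n}=K_A+K_B$, with the summands supported on the two parties. The eigenvalues $\lambda=\lambda_1>\lambda_2>\cdots$ of $K+W$ are almost surely simple, since the discriminant is a nonzero polynomial in $W$. Let $v$ be a unit top eigenvector. Then $S=\lambda-W$ and $Sv=Kv$. We use the scales
$$\alpha=\sqrt s\,n^{-1/3},\qquad \eta=n^{-2/3}(\alpha+\alpha^2),\qquad\text{so that }\ \kappa=\frac{l}{n\eta}\ge\frac12 .$$

Let $g(z)=z/(z^2-1)$. The function $h(z)=z+Tg(z)$ has $h''>0$ on $(1,\infty)$ and is minimal at
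$$w=\sqrt{1+\tfrac\sigma2\big(\sigma+\sqrt{\sigma^2+8}\big)},\qquad T(w^2+1)=(w^2-1)^2. \tag{2.1}$$
Its minimum $E=E(\sigma)$ is the spectral edge called $R(\sigma)$ in [LNS].

Unless indicated otherwise, $c,C>0$ depend only on $\sigma$, locally uniformly, and $n$ is large. We write $X_n=O_P(a_n)$ if $X_n/a_n$ is tight, and $X_n=o_P(a_n)$ if it tends to zero in probability. The norms $\|\cdot\|_p$ are unnormalized Schatten norms, and $\|\cdot\|$ is the operator norm.

### 2.1. Extendability and largest eigenvalues

**Theorem A** ([LKAW, Theorem 2]). *Let $k\ge2$ and $\theta=1-1/k$. A Gaussian state with covariance $S$ is $k$-extendable with respect to $B$ if and only if there is a real symmetric $\Delta$, supported on $B$, with $\Delta\ge K_B$ and $S\ge K_A+K_B/k+\theta\Delta$.*

For $a,b\in\mathbb R^2$ put
$$\hat b=\begin{pmatrix}b_1&b_2\\b_2&-b_1\end{pmatrix},\quad H(a,b)=K_A\otimes\hat a+K_B\otimes\hat b,\quad \Lambda(a,b)=\lambda_{\max}\big(H(a,b)+W\otimes I_2\big).$$
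The function $\Lambda$ is convex, and is unchanged when one orthogonal map is applied to both arguments. Let $\mathbf e_\phi=(\cos\phi,\sin\phi)$ and $\mathbf e=\mathbf e_0$. Then $\Lambda(\mathbf e,\mathbf e)=\lambda$, with eigenspace $\mathcal V=\operatorname{span}(v\oplus0,\,0\oplus\bar v)$.

Let $\mathcal C_k$ be the circle $b_k(\phi)=\mathbf e/k+\theta\mathbf e_\phi$. Its points $\rho\mathbf e_\psi$ satisfy
$$(1-\rho)^2+2\rho(1-\cos\psi)=(k-1)(1-\rho^2). \tag{2.2}$$

**Lemma 2.1.** *For $k\ge2$, we have $k^*\ge k$ if and only if $\Lambda(\mathbf e,b)\le\lambda$ for all $b\in\mathcal C_k$.*

*Proof.* Put $L=K_A+K_B/k$ and $L'=\theta K_B$. The stated condition reads
$$S\otimes I_2\ge L\otimes\hat{\mathbf e}+L'\otimes\hat{\mathbf e}_\phi\quad\text{for all }\phi. \tag{2.3}$$
If $\Delta$ is as in Theorem A, complex conjugation gives $\theta\Delta\ge\pm L'$ and $S-\theta\Delta\ge\pm L$. This implies (2.3).

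Conversely, assume (2.3). Minimize $t$ over Hermitian $X$ with $X\ge\pm L'$ and $S+t-X\ge\pm L$. This program is strictly feasible and attains its minimum. By duality, its value is
$$\max\ \operatorname{Tr}L(Z_1-Z_2)+\operatorname{Tr}L'(Z_3-Z_4)-\operatorname{Tr}SZ,$$
over $Z_i\ge0$ with $Z_1+Z_2=Z_3+Z_4=Z$ and $\operatorname{Tr}Z=1$.

Write the two differences as $Z^{1/2}UZ^{1/2}$ and $Z^{1/2}U'Z^{1/2}$, with Hermitian contractions $U,U'$. By linearity we may take these to be reflections. The objective is then the expectation of $L\otimes U^\top+L'\otimes U'^\top-S\otimes I$ in the vectorization of $Z^{1/2}$. By Jordan's lemma, a pair of reflections is a direct sum of pairs $(\hat{\mathbf e},\hat{\mathbf e}_\phi)$ and pairs of signs. The latter are summands of the cases $\phi=0,\pi$. So the value is at most zero.

Take a feasible $X$ for $t=0$. As $L,L'$ are purely imaginary, we may replace $X$ by its real part. Define $X_B$ by $y^*X_By=\inf_{y'}(y+y')^*X(y+y')$, over $y'$ supported on $A$. This Schur complement is real, is supported on $B$, and satisfies $L'\le X_B\le X$. Take $\Delta=X_B/\theta$. ∎

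Let $Q$ be the Moore–Penrose inverse of $S+K\ge0$, whose kernel is $\mathbb C\bar v$. Antisymmetry gives $K_Av\perp\bar v$ and $K_Bv\perp\bar v$. Also $(S+K)v=2Kv$. Hence
$$\mathcal D:=2v^*K_BQK_Bv-v^*K_Bv=-2v^*K_AQK_Bv=2v^*K_AQK_Av-v^*K_Av. \tag{2.4}$$

**Lemma 2.2.** *As $\phi\to0$, we have $\Lambda(\mathbf e,b_k(\phi))=\lambda+\tfrac12q_k\phi^2+o(\phi^2)$, where*
$$q_k=\frac\theta k\big((k-1)\mathcal D-v^*K_Bv\big).$$
*In particular, $k^*\ge k$ implies $q_k\le0$.*

*Proof.* The perturbation of $H(\mathbf e,\mathbf e)$ is $\theta K_B\otimes(\phi\hat{\mathbf e}_{\pi/2}-\tfrac12\phi^2\hat{\mathbf e})+O(\phi^3)$. Its first-order term compresses to zero on $\mathcal V$, since $K_Bv\perp\bar v$. Second-order perturbation theory gives on $\mathcal V$ the scalar $\phi^2(\theta^2v^*K_BQK_Bv-\frac\theta2v^*K_Bv)=\frac12q_k\phi^2$. ∎

### 2.2. Previous work

We know of no earlier estimate of the order of $k^*$ for this ensemble. For random density matrices, separability is treated in [ASY] and extendability in [Lan].

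Lemma 2.1 is a tool assembled from known ideas. The case $l=1$ is in [LKAW], the Schur complement step follows [LSA], and interpolation between two pairs of operators belongs to the theory of the noncommutative square [Kav, FKPT].

Following a resolvent along characteristics is an established method; see [vSW] for random characteristics and [AH] for the spectral edge. Two-resolvent decorrelation is developed in [CEHK], and a transition at the scale $n^{2/3}$ appears for Wigner minors in [BCEHK]. Here we need a quaternionic deformation, three derivatives along a curve, and no loss of factors $n^\epsilon$, so we prove the estimates directly. The likelihood ratio argument of Theorem 6.3 is borrowed from spiked models, as in [MRZ].

## 3. A resolvent flow for random quantum covariance matrices

### 3.1. Basic properties

Let $\mathbb H\subset M_2(\mathbb C)$ be the quaternions, the real span of $I_2$ and of $\mathrm i$ times the Pauli matrices. Both $H(a,b)$ and $W\otimes I_2$ lie in the real $*$-algebra $M_N(\mathbb R)\otimes\mathbb H$. We omit identity tensor factors. For $X$ in this algebra, put
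$$\langle X\rangle=\frac{\operatorname{Tr}X}{2N}\in\mathbb R,\qquad [X]=\frac1N(\operatorname{Tr}\otimes\mathrm{id})X\in\mathbb H .$$
The real part of $[X]$ is $\langle X\rangle$, and $[X]=\langle X\rangle$ if $X$ is Hermitian.

Let $X^{\mathsf t}$ denote transposition of the first factor. Up to a full transposition, this is half a signed sum of four Pauli conjugations, so $\|X^{\mathsf t}\|_p\le2\|X\|_p$. Let $W_t$ be a GOE Brownian motion with $W_0=0$ and $W_T=W$. Its Itô rules give
$$dW\,X\,dW=([X]+N^{-1}X^{\mathsf t})\,dt,\qquad |\operatorname{Tr}X\,dW|^2\le4N^{-1}\|X\|_2^2\,dt. \tag{3.1}$$

Fix $x\in[x_0,N^{1/3}]$, where $x_0$ is a large constant, and set
$$u_t=T-t+xN^{-1/3},\qquad \mu_t=\frac{N^{1/3}}{u_t},\qquad \varepsilon_t=\frac{\mu_t^2}N .$$
Then $\int_0^T\varepsilon_t\,dt\le1/x$. Define $z_0>w$ by $-g'(z_0)=1/u_0$. We have $z_0-w\asymp xN^{-1/3}$ and $h(z_0)-E\asymp x^2N^{-2/3}$.

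Call $H=H(a,b)$ *admissible* if $|a|=1$, $|b|\le1$ and $l(1-|b|)\le N^{1/3}$. Its *flow* is
$$R_t=(z_t-H-W_t)^{-1},\qquad \dot z_t=\langle R_t\rangle .$$
It exists and is positive definite until $\|R_t\|$ explodes. By (3.1),
$$dR=R\,dW\,R+N^{-1}RR^{\mathsf t}R\,dt. \tag{3.2}$$

With $M_j=\langle R^j\rangle$, define $\Phi=(\Phi^1,\Phi^2,\Phi^3)$ by
$$\Phi^1=N^{2/3}\big(z_t+(T-t)M_1\big),\qquad \Phi^2=N^{1/3}\big(M_2^{-1}-u_t\big),\qquad \Phi^3=\log\frac{M_3}{M_2^3}.$$
Admissibility gives $\Phi^1_0=N^{2/3}h(z_0)+O(1)$, $\Phi_0^2=o(1)$ and $\Phi_0^3=O(1)$. Let $\tau$ be the first time at which $|\Phi_t-\Phi_0|_\infty=1$, capped at $T$. For $t\le\tau$,
$$M_2=u^{-1}+O(\varepsilon),\quad M_3\asymp u^{-3},\quad \|R\|_3\asymp\mu,\quad \|R\|\ge M_3/M_2\ge cu^{-2}. \tag{3.3}$$
In particular there is no explosion up to $\tau$. The flow is *good* if $\tau=T$. In that case
$$z_T-E\asymp x^2N^{-2/3},\qquad z_T-\Lambda(a,b)=\|R_T\|^{-1}\le Cx^2N^{-2/3}. \tag{3.4}$$

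Call an Itô process *tame* if, up to $\tau$, its drift and quadratic variation both have rate $O(\varepsilon_t)$. Fix $\delta>0$ and take $x_0$ large. By the exponential martingale inequality, a tame process moves by more than $\delta$ before $\tau$ with probability at most $Ce^{-cx}$, where $c=c(\delta,\sigma)$.

**Lemma 3.1.** *The following processes are tame: each $\Phi^i$; $N^{1/3}\langle XR\rangle$ for a fixed Hermitian $X$ with $\|X\|\le1$; and $\log y^*Ry$ for a fixed vector $y\ne0$. In particular, a flow is good with probability at least $1-Ce^{-cx}$.*

*For two positive solutions $R,R'$ of (3.2), as long as both satisfy (3.3),*
$$d\langle RR'\rangle=|[RR']|^2dt+\langle RR'\rangle\,d\mathcal N,\qquad\mathcal N\text{ tame}. \tag{3.5}$$

*Proof.* For $j\le3$, Itô's formula gives
$$dM_j=d_j\,dt+j\langle R^{j+1}dW\rangle+\mathcal R_j\,dt,\qquad(d_1,d_2,d_3)=(0,\,M_2^2,\,3M_2M_3). \tag{3.6}$$
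Here $\mathcal R_j$ is a fixed linear combination of terms $N^{-2}\operatorname{Tr}R^p(R^{p'})^{\mathsf t}$ with $p+p'=j+2$. By Hölder's inequality and (3.1), $\mathcal R_j=O(N^{-2}\mu^{j+2})$, and the quadratic variation has rate $O(N^{-3}\mu^{2j+2})$. Thus
$$dM_j=d_j\,dt+(\mu^j/N)\,d\mathcal N_j,\qquad \mathcal N_j\text{ tame}.$$

In each $d\Phi^i$, the contributions of the $d_j$, of $\dot z$ and of the explicit time dependence cancel. The first and second derivatives of $\Phi^i$ in the variables $M_j$, measured in the units $\mu^j/N$, are bounded. This follows from
$$N^{2/3}u\frac\mu N=N^{1/3}u^2\frac{\mu^2}N=1,\qquad \frac{\mu^2}N\le CM_2,\qquad\frac{\mu^3}N\le CM_3 .$$
So each $\Phi^i$ is tame. The process $\langle XR\rangle$ obeys the same bounds as $M_1$, and $\mu/N\le N^{-1/3}$. For $\log y^*Ry$, use (3.2) and $\|Ry\|^2\le\|R\|\,y^*Ry$.

In (3.5), the main term comes from $dR\,dR'$. The other drift terms are $N^{-1}\langle R'R(RR')^{\mathsf t}\rangle$, $N^{-1}\langle R^{\mathsf t}RR'R\rangle$ and $N^{-1}\langle R'^{\mathsf t}R'RR'\rangle$. By positivity, each is $O(\varepsilon\langle RR'\rangle)$. The martingale part is controlled by $\|RR'R\|_2\le\|R\|\operatorname{Tr}RR'$ and the same bound with $R,R'$ exchanged. ∎

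### 3.2. Varying the deformation

Let $H(\phi)$ be a smooth family of admissible matrices, and let $\partial=d/d\phi$. For $\mathcal L\in\{\partial,\partial^2,\partial^3,\partial^3+\partial\}$, define $\mathcal E_t(\mathcal L)\ge0$ by
$$\mathcal E_t(\mathcal L)^2=\mu^{-2}\|\mathcal LR\|_2^2+\varepsilon^{-2}(\mathcal LM_2)^2+(\mathcal L\Phi^1)^2 .$$
Call the family *regular* if $\mathcal E_0(\partial^j)=O(\alpha)$ for $j=1,2,3$, uniformly in $\phi$. Constants below may depend on the implied ones.

**Lemma 3.2.** *For a regular family, every $\phi$ and every $p<\infty$,*
$$\Big\|\sup_{t\le\tau(\phi)}\mathcal E_t(\partial^j)\Big\|_{L^p}\le C_p(\alpha+\alpha^j),\qquad j=1,2,3.$$
*If also $\mathcal E_0(\partial^3+\partial)=O(\alpha^2)$, the corresponding bound for $\partial^3+\partial$ is $C_p(\alpha^2+\alpha^3)$.*

*Proof.* The equation for $z_t$ is an ordinary differential equation depending smoothly on $\phi$. Each $Y_i=\partial^iR$ is a polynomial in $R$ and the derivatives of $H$ and $z_t$. Hence (3.2) and (3.6) may be differentiated in $\phi$.

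Let $\mathcal L$ have order $j$. Write $Y=\mathcal LR$ and $\mathcal E=\mathcal E(\mathcal L)$. For $j=1,2,3$ respectively, put
$$F=0,\qquad F=\mathcal E(\partial)^2,\qquad F=\mathcal E(\partial)^3+\mathcal E(\partial)\mathcal E(\partial^2).$$
Then $dY=dU+dU'+N^{-1}\mathcal L(RR^{\mathsf t}R)\,dt$, where
$$dU=Y\,dW\,R+R\,dW\,Y,\qquad dU'=\sum_{0<i<j}\binom jiY_i\,dW\,Y_{j-i}.$$
The drift of $Y$ has Hilbert–Schmidt norm $O(\varepsilon\mu(\mathcal E+F))$. By (3.1),
$$\|dU\|_2^2=\Big(2M_2\|Y\|_2^2+4N\operatorname{Re}\big([RY]^2\big)+O(\varepsilon)\|Y\|_2^2\Big)dt .$$

Every quaternion satisfies $\operatorname{Re}(q^2)\le(\operatorname{Re}q)^2$. Moreover,
$$2\langle RY\rangle=\mathcal LM_2-\sum_{0<i<j}\binom ji\langle Y_iY_{j-i}\rangle=O(\varepsilon(\mathcal E+F)).$$
So the middle term is at most $C\varepsilon\mu^2(\mathcal E+F)^2$. In $d(\mu^{-2}\|Y\|_2^2)$, the leading part of $2M_2=2/u+O(\varepsilon)$ cancels against $\frac d{dt}\log\mu^{-2}=-2/u$.

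Next, (3.1) implies $\|X\,dW\,X'\|_2^2\le CN^{-1}\|X\|_2^2\|X'\|_2^2\,dt$. Therefore
$$\|dU'\|_2^2\le C\varepsilon\mu^2F^2\,dt,\qquad \|dU\|_2^2\le Cu^{-1}\mu^2\mathcal E^2\,dt .$$
Their cross term has rate at most $C\varepsilon'\mu^2\mathcal EF$, where $\varepsilon'=(\varepsilon/u)^{1/2}$. Note that $\varepsilon'\ge\varepsilon$ and $\int_0^T\varepsilon'\le2x^{-1/2}$. The martingale part of $\|Y\|_2^2$ has the form $\operatorname{Tr}X\,dW$ with $\|X\|_2\le C\mu^3\mathcal E(\mathcal E+F)$.

For the other two components, differentiate (3.6) and use $\|Y_i\|_3\le\|Y_i\|_2\le\mu\,\mathcal E(\partial^i)$ and $\|Y\|_3\le\mu\mathcal E$ in Hölder's inequality. In $d(\mathcal LM_2/\varepsilon)$, the leading part of $2M_2\,\mathcal LM_2$ cancels against $\dot\varepsilon/\varepsilon=2/u$. Thus $\mathcal LM_2/\varepsilon$ and $\mathcal L\Phi^1$ have drift $O(\varepsilon(\mathcal E+F))$ and quadratic variation rate $O(\varepsilon(\mathcal E+F)^2)$.

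Altogether, $\mathcal E^2$ has drift at most $C\varepsilon'(\mathcal E^2+F^2)$ and quadratic variation rate at most $C\varepsilon'(\mathcal E^2+F^2)^2$. For $p\ge4$, the Burkholder–Davis–Gundy and Gronwall inequalities give
$$\mathbb E\sup\mathcal E^p\le C_p\big(\mathcal E_0^p+\mathbb E\sup F^p\big).$$
Apply this successively to $\partial,\partial^2,\partial^3$ and $\partial^3+\partial$. ∎

**Lemma 3.3.** *For a regular family on a compact interval $I$ with $\alpha|I|\le x$, all the flows are good simultaneously with probability at least $1-C/x$.*

*Proof.* Cut $I$ into at most $\lceil x^2\rceil$ closed intervals $I'$ of length at most $1/(\alpha x)$. Up to $\tau(\phi)$, (3.3) gives $|\partial\Phi|_\infty\le C\mathcal E(\partial)$.

Suppose some flow in $I'$ is not good. At time $\inf_{I'}\tau(\phi)<T$ all flows in $I'$ exist, and by compactness one of them has $|\Phi-\Phi_0|_\infty=1$. Then either $\Phi$ has moved by $1/2$ at the left endpoint, or
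$$\int_{I'}\sup_{t\le\tau(\phi)}\mathcal E_t(\partial)\,d\phi\ge c .$$
By Lemma 3.1, and Lemma 3.2 with $p=3$, these events have probability at most $Ce^{-cx}$ and $Cx^{-3}$. Sum over $I'$. ∎

### 3.3. Distant deformations

Write $\operatorname{Tr}_2$ for the partial trace over $\mathbb C^2$. The matrix $\operatorname{Tr}_2R$ is real. Put $t_1=T-N^{-1/3}$.

**Lemma 3.4.** *Fix $x$ and $L\ge x+1$. Let $R,R'$ be the flows of admissible matrices $H(\mathbf e,\rho\mathbf e_\psi)$ and $H(\mathbf e,\rho'\mathbf e_{\psi'})$, with $\psi,\psi'\in[0,1]$ and $|\psi-\psi'|\ge L/\alpha$. For large $n$,*
$$\mathbb E\big[\operatorname{Tr}(\operatorname{Tr}_2R_{t_1}\cdot\operatorname{Tr}_2R'_{t_1});\ \tau\wedge\tau'\ge t_1\big]\le\frac{CN}{Lu_{t_1}} .$$

*Proof.* Define $\mathcal O_tq=[RqR']$ for $q\in\mathbb H$. This is a symmetric positive operator on $\mathbb H\cong\mathbb R^4$, with quadratic form $\langle R\,qR'q^*\rangle$. The trace in the statement equals $N\operatorname{tr}\mathcal O_{t_1}$. Up to $\tau\wedge\tau'$, Cauchy–Schwarz gives $\|\mathcal O\|\le u^{-1}+C\varepsilon$.

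Conjugation by a unit quaternion $q$ acts as a rotation $U$ of $\mathbb R^3\supset\mathbb R^2$. If $\rho=\rho'=1$, then $R_0=(z_0+H)/(z_0^2-1)$, and
$$\langle R_0\,qR_0'q^*\rangle=\frac1{u_0}-\frac{m|\mathbf e-U\mathbf e|^2+l|\mathbf e_\psi-U\mathbf e_{\psi'}|^2}{2n(z_0^2-1)^2}\le\frac1{u_0}-c\,\frac sn|\psi-\psi'|^2 .$$
The inequality holds because $U$ preserves distances. Other admissible $\rho,\rho'$ change the left side by $O(N^{-2/3})$. Hence $\widetilde{\mathcal O}_t=\mathcal O_0(1-t\mathcal O_0)^{-1}$ satisfies
$$\frac d{dt}\widetilde{\mathcal O}=\widetilde{\mathcal O}^2,\qquad\|\widetilde{\mathcal O}_t\|\le(u_t+cL^2N^{-1/3})^{-1}.$$

Exactly as for $M_2$, we have $d\mathcal O=\mathcal O^2dt+\varepsilon\,d\mathcal N$, where $\mathcal N$ has tame entries. Put $\mathcal F=(\mathcal O-\widetilde{\mathcal O})/\varepsilon$. Since $\|\mathcal O\|+\|\widetilde{\mathcal O}\|\le\dot\varepsilon/\varepsilon+C\varepsilon$, the drift of $\|\mathcal F\|_2^2$ is at most $C\varepsilon(1+\|\mathcal F\|_2^2)$. So the stopped process $\mathcal F$ is bounded in $L^2$. At the time $t\le t_1$ where $u_t=LN^{-1/3}$ we have $u_t\varepsilon_t=1/L$, and thus
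$$\mathbb E[u_t\operatorname{tr}\mathcal O_t;\ \tau\wedge\tau'\ge t]\le C/L .$$

Finally, apply (3.5) to $R$ and $qR'q^*$, for $q$ in an orthonormal basis of $\mathbb H$. The drift of $\operatorname{tr}\mathcal O$ is at most $(u^{-1}+C\varepsilon)\operatorname{tr}\mathcal O$. So that of $u\operatorname{tr}\mathcal O$ is at most $C\varepsilon u\operatorname{tr}\mathcal O$, and the bound $C/L$ persists until $t_1$. ∎

## 4. The top eigenvector in the limit of many modes

Put $v_\pm=\frac12(I\pm K)v$ and $\gamma_\pm=N^{-1}\operatorname{Tr}(I\pm K)Q$.

**Proposition 4.1.** *We have $\mathbb E|\lambda-E|\le Cn^{-2/3}$ and*
$$\frac1{\lambda-\lambda_2}\le\|Q\|_2=O_P(n^{2/3}),\qquad v^\top v=o_P(1),$$
$$\gamma_\pm=\frac1{w\pm1}+O_P(n^{-1/3}),\qquad\|v_\pm\|^2=\frac{(w\pm1)^2}{2(w^2+1)}+O_P(n^{-1/3}).$$

*Proof.* Use the flow of $H(\mathbf e,\mathbf e)$. It has the form $R=r\oplus\bar r$ with $r=(z_t-K-W_t)^{-1}$. The first claim follows from (3.4) and Lemma 3.1 for all $x\in[x_0,N^{1/3}]$, together with $\mathbb E\lambda^2\le C$.

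*The gap.* The function $\sigma\mapsto\mathbb E\lambda$ is convex, and $E'(\sigma)=2\sigma g(w)$. A difference quotient with step $N^{-1/3}$ gives $\partial_\sigma\mathbb E\lambda\le2\sigma g(w)+CN^{-1/3}$.

On the other hand, $\lambda$ is convex and Lipschitz in $W$, so its distributional Laplacian dominates its pointwise Laplacian. Let $v_j$ be the eigenvectors of $K+W$. Gaussian integration by parts and second-order perturbation theory give
$$\partial_\sigma\mathbb E\lambda\ge\frac{2\sigma}N\,\mathbb E\sum_{j\ge2}\frac{1+|v_j^\top v|^2}{\lambda-\lambda_j}.$$
Thus $\Sigma=N^{-1}\sum_{j\ge3}(\lambda-\lambda_j)^{-1}$ satisfies
$$\mathbb E\frac1{N(\lambda-\lambda_2)}+\mathbb E\Sigma\le g(w)+CN^{-1/3}.$$

By Lemma 3.1, with probability at least $1-Ce^{-cx}$,
$$\Sigma\ge\langle R_T\rangle-2\|R_T\|/N\ge g(w)-CxN^{-1/3}.$$
Since $\Sigma\ge0$, this gives $\mathbb E(g(w)-\Sigma)_+\le CN^{-1/3}$. Consequently
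$$\mathbb E(\lambda-\lambda_2)^{-1}\le CN^{2/3},\qquad \gamma_++\gamma_-=2g(w)+O_P(N^{-1/3}). \tag{4.1}$$
For a good flow, $\|Q\|_2\le\big(1+\frac{z_T-\lambda}{\lambda-\lambda_2}\big)\|R_T\|_2$. By (3.3) and (3.4), this proves $\|Q\|_2=O_P(N^{2/3})$.

*The traces.* We have $Q\ge\bar r_T-\|R_T\|\,\bar v\bar v^*$. Lemma 3.1, with $X=I$ and $X=H(\mathbf e,\mathbf e)$, then yields $\gamma_\pm\ge(w\pm1)^{-1}-O_P(N^{-1/3})$. The two main terms sum to $2g(w)$, so (4.1) supplies the upper bounds.

*The weights.* The convex function $t\mapsto\lambda_{\max}(tK+W)$ equals $tE(\sigma/t)+O_P(N^{-2/3})$ at $t=1$ and at $t=1\pm N^{-1/3}$. Its derivative at $1$ is therefore
$$v^*Kv=E-\sigma E'+O_P(N^{-1/3})=\frac{2w}{w^2+1}+O_P(N^{-1/3}).$$
Now use $\|v_\pm\|^2=(1\pm v^*Kv)/2$.

*The overlap.* Apply (3.5) with $R'=\bar r\oplus r$. Here $[RR']$ is the positive scalar $y=N^{-1}\operatorname{Tr}r\bar r$, so $\log y_t-\int_0^ty$ is tame. By (2.1),
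$$Ty_0=\frac T{z_0^2-1}\le\frac{w^2-1}{w^2+1}<1.$$
Choose $\delta>0$ with $e^\delta(w^2-1)<w^2+1$. With probability at least $1-Ce^{-cx}$, the flow is good and $y_t\le e^\delta y_0\exp\int_0^ty$ for all $t$. This forces $y_T\le C$, and then $|v^\top v|^2\le Ny_T/\|R_T\|^2\le Cx^4N^{-1/3}$. ∎

Let $\Gamma_s,\Gamma_s'$ be independent Gamma variables with shape $s$ and scale $1$. Put $d=\frac{w^2-1}{2(w^2+1)}$.

**Proposition 4.2.** *(i) If $\alpha\to0$, then under a suitable coupling $n\mathcal D=d(\Gamma_s-\Gamma_s')+o_P(\sqrt s)$, and*
$$n\,v^*K_Bv=\begin{cases}\dfrac{(w+1)^2\Gamma_l'-(w-1)^2\Gamma_l}{2(w^2+1)}+o_P(1)&\text{if $l$ is fixed},\\[2mm]\dfrac{2wl}{w^2+1}\,(1+o_P(1))&\text{if }l\to\infty.\end{cases}$$

*(ii) If $\alpha$ converges in $(0,\infty)$, then $\liminf\mathbb P(\mathcal D\ge\eta)>0$.*

*Proof.* Diagonalize $K$ mode by mode, so that $K=I_n\oplus(-I_n)$, $v=v_+\oplus v_-$, and the ortho-symplectic group acts by $U\oplus\bar U$. By (2.4), we may compute $\mathcal D$ from the smaller party. By invariance of the law of $W$, we may replace the form of that party by $\Pi\oplus(-\bar\Pi)$. Here $\Pi$ is a uniformly random projection of rank $s$, independent of $W$.

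The unit vectors $f_+=v_+/\|v_+\|$ and $f_-=\bar v_-/\|v_-\|$ are asymptotically orthogonal, since $v^\top v=o_P(1)$ in the original basis. Let $\mathcal U$ be their span. Let $\mathcal B$ be the compression of $\Pi$ to $\mathcal U$, in the Gram–Schmidt basis, and put $\omega_\pm=f_\pm^*\Pi f_\pm$.

The matrix $\mathcal B$ is independent of $W$. Orthonormalizing two Gaussian vectors gives
$$n\mathcal B=Z^*Z+O_P(s/\sqrt n),$$
where $Z$ is a standard complex Gaussian $s\times2$ matrix. Hence $\|\mathcal B-s/n\|=O_P(\sqrt s/n)$. Also $\omega_+=\mathcal B_{11}$ and $\omega_-=\mathcal B_{22}+o_P(\|\mathcal B-s/n\|)$, so
$$n\omega_+=\Gamma_s'+o_P(\sqrt s),\qquad n\omega_-=\Gamma_s+o_P(\sqrt s).$$

Let $\xi=(\Pi\oplus-\bar\Pi)v$. Then $\mathcal D=2\xi^*Q\xi-v^*\xi$ and $v^*\xi=\|v_+\|^2\omega_+-\|v_-\|^2\omega_-$. The number $v^*K_Bv$ equals $v^*\xi$ or $v^*Kv-v^*\xi$, according to which party is smaller. This proves the formulas for it.

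Write $\xi=\xi_0+\xi_1$, with $\xi_0\in\mathcal U\oplus\bar{\mathcal U}$ and $\xi_1$ orthogonal to this space. Put $\Xi=\xi_0^*Q\xi_0$. Since $\|\xi_0-\frac snKv\|\le\|\mathcal B-s/n\|$ and $\|QKv\|\le\frac12$, we have $\Xi=O_P(sn^{-4/3})$ whenever $\alpha=O(1)$.

Given $W$ and $\mathcal B$, the vector $\xi_0$ is fixed, and the law of $\xi_1$ is invariant under the unitary group of $\mathcal U^\perp$. The two components of $\xi_1$ have fixed squared norms $\|v_\pm\|^2\omega_\pm+O(\|\mathcal B\|^2)$. Each is isotropic, and they are uncorrelated by phase invariance. Conditionally, therefore,
$$\mathbb E\,\xi_1^*Q\xi_1=\sum_\pm\|\xi_{1,\pm}\|^2\big(\gamma_\pm+O(\|Q\|/n)\big),$$
$$\mathbb E|\xi_0^*Q\xi_1|^2\le\frac Cn\|\mathcal B\|\,\|Q\|\,\Xi,\qquad\operatorname{Var}(\xi_1^*Q\xi_1)\le\frac C{n^2}\|\mathcal B\|^2\|Q\|_2^2 .$$
The last bound is the Poincaré inequality $\operatorname{Var}f\le\frac Cn\mathbb E|\nabla f|^2$ on the unitary group, with $|\nabla f|\le C\|\xi_1\|\,\|Q\xi_1\|$.

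By Proposition 4.1, $(2\gamma_\pm\mp1)\|v_\pm\|^2=\mp d+O_P(n^{-1/3})$. With $\beta=\|\mathcal B\|n^{-1/3}+\|\mathcal B\|^2$, we obtain
$$\mathcal D=d(\omega_--\omega_+)+2\Xi+O_P\big(\sqrt{\beta\,\Xi}+\beta\big).$$
The error bound holds conditionally on $\mathcal B$, uniformly in its value. In case (i), both $\beta$ and $\Xi$ are $O_P(sn^{-4/3})=o_P(\sqrt s/n)$, which proves the claim.

In case (ii), $\sqrt s/n\asymp sn^{-4/3}\asymp\eta$, and $X=(n\mathcal B-s)/\sqrt s$ converges to a $2\times2$ GUE matrix. For fixed $t>0$, the event $\{X_{22}-X_{11}>t,\ \|X\|<t\}$ has probability bounded below. On it $\|\mathcal B\|\le2s/n$ for large $n$. Completing the square in $\sqrt\Xi$ gives $\mathcal D\ge dt\sqrt s/n-O_P(\eta)$, with an asymptotic error bound independent of $t$. Take $t$ large. ∎

## 5. A lower bound on the extendability degree

**Proposition 5.1.** *For every $\delta>0$ there is $C_\delta$ such that, for large $n$, with probability at least $1-\delta$,*
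$$\Lambda(\mathbf e,\mathbf e_\phi)\le\lambda+C_\delta\,\eta\,(1-\cos\phi)\qquad\text{for all }\phi .$$

*Proof.* Let $H(\phi)=H(\mathbf e,\mathbf e_\phi)$ if $s=l$, and $H(\phi)=H(\mathbf e_\phi,\mathbf e)$ otherwise. In both cases the top eigenvalue of $H(\phi)+W$ is $\Lambda(\phi):=\Lambda(\mathbf e,\mathbf e_\phi)$. The family is isospectral and $\|\partial^jR_0\|_2\le C\sqrt s$, so it is regular. By symmetry we consider $\phi\in[0,\pi]$. Fix a large $x$.

*Small angles.* Let $I=[0,\min(\pi,1/\alpha)]$. We work on the event that all flows in $I$ are good, which has probability at least $1-C/x$. The $O_P$ bounds may depend on $x$.

We first record three facts about $R=R_T(0)$, whose top eigenspace is $\mathcal V$.

1. Since $H(-\phi)=\hat{\mathbf e}H(\phi)\hat{\mathbf e}$, the function $z_T$ is even. So $\partial R_T(0)=RH'(0)R$, and this compresses to zero on $\mathcal V$, as in Lemma 2.2.
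2. The gap $\gamma$ below the top eigenvalue of $R$ satisfies
$$\gamma^{-1}=(z_T-\lambda)+\frac{(z_T-\lambda)^2}{\lambda-\lambda_2}=O_P(N^{-2/3}).$$
3. For a Hermitian $V$ with compression $V_{\mathcal V}$ to $\mathcal V$,
$$0\le\lambda_{\max}(R+V)-\|R\|-\lambda_{\max}(V_{\mathcal V})\le8\|V\|^2/\gamma .$$
The upper bound is trivial if $\|V\|\ge\gamma/4$. Otherwise, a unit vector whose component orthogonal to $\mathcal V$ has norm $t$ contributes at most $2\|V\|t-\gamma t^2/2$.

Apply Lemma 3.2 and the inequality $\sup_I|f|\le|I|^{-1}\int_I|f|+\int_I|f'|$. As $|I|(\alpha+\alpha^3)\le C(\alpha+\alpha^2)$, we get
$$\|\partial R_T(0)\|=O_P(N^{2/3}\alpha),\qquad\sup_I\|\partial^2R_T\|=O_P(N^{4/3}\eta),\qquad\sup_I|\partial^2z_T|=O_P(\eta).$$
Taylor's formula and the three facts give $\|R_T(\phi)\|-\|R\|\le O_P(N^{4/3}\eta)\phi^2$, uniformly on $I$. Now $\Lambda(\phi)=z_T(\phi)-\|R_T(\phi)\|^{-1}$, so (3.4) yields $\Lambda(\phi)-\lambda\le O_P(\eta)\phi^2$ on $I$.

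*Large angles.* On each nonempty $[2^i/\alpha,2^{i+1}/\alpha]\cap[0,\pi]$, $i\ge0$, apply Lemma 3.3 with parameter $2^ix$. This is allowed, since $2^i\le\pi\alpha=O(n^{1/6})$. The failure probabilities sum to at most $C/x$. Outside these failures, (3.4) gives
$$\Lambda(\phi)-\lambda\le C4^ix^2N^{-2/3}\le Cx^2\eta\,\phi^2 .$$
Choose $x$ large in terms of $\delta$. ∎

**Lemma 5.2.** *For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, with probability at least $1-\delta$,*
$$\Lambda(\mathbf e,0)\le\max\{\lambda,\Lambda(\mathbf e,-\mathbf e)\}-c_\delta\,l/n .$$

*Proof.* We may assume $\|W\|\le3\sigma$. Let $X$ be Hermitian with $\|X\|\le C_0$, and let $y$ be a unit vector with $y^*Xy\ge0$. Then $\|(X+C_0)y\|^2\ge C_0^2+\|Xy\|^2$, so
$$\lambda_{\max}(X)\ge\|Xy\|^2/(3C_0). \tag{5.1}$$

Let $y=y_A+y_B$ be a unit top eigenvector of $H_0=K_A+W$, with eigenvalue $\Lambda_0=\Lambda(\mathbf e,0)$. Apply (5.1) to $H_0\pm K_B-\Lambda_0$, with the sign for which $\pm y^*K_By\ge0$. This gives
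$$\max\{\lambda,\Lambda(\mathbf e,-\mathbf e)\}-\Lambda_0\ge c\|y_B\|^2 .$$

Let $\Lambda_A$ and $f$ be the top eigenvalue and a unit top eigenvector of the $A$ block of $H_0$. Applying (5.1) to $H_0-\Lambda_A$ gives $\Lambda_0-\Lambda_A\ge c\|W_{BA}f\|^2$. The identity $y_A^*(\Lambda_0-H_0)y_A=y_B^*(\Lambda_0-H_0)y_B$ gives $\Lambda_0-\Lambda_A\le C\|y_B\|^2$.

Finally, $f$ is independent of $W_{BA}$, and its real or imaginary part has squared norm at least $1/2$. So $\|W_{BA}f\|^2$ stochastically dominates $\frac T{2N}\chi^2_{2l}$. ∎

**Theorem 5.3.** *For every $\sigma,\delta>0$ there is $c>0$ such that, for every deterministic sequence of bipartitions,*
$$\liminf_{n\to\infty}\mathbb P(k^*\ge c\kappa)\ge1-\delta .$$

*Proof.* Work on the events of the last two statements, applied with $\delta/2$, and call their constants $C_1,c_1$. Since $l/n=\kappa\eta$, we have $\Lambda(\mathbf e,0)\le\lambda+(2C_1-c_1\kappa)\eta$.

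If $\kappa\le4C_1/c_1$, the bound $k^*\ge1$ suffices. Otherwise $\Lambda(\mathbf e,0)\le\lambda-c_1\kappa\eta/2$. For $\rho\mathbf e_\psi\in\mathcal C_k$, (2.2) gives $\rho(1-\cos\psi)\le(k-1)(1-\rho)$. By convexity,
$$\Lambda(\mathbf e,\rho\mathbf e_\psi)\le\rho\Lambda(\mathbf e,\mathbf e_\psi)+(1-\rho)\Lambda(\mathbf e,0)\le\lambda+(1-\rho)\eta\big(C_1(k-1)-c_1\kappa/2\big).$$
By Lemma 2.1, $k^*\ge k$ whenever $k-1\le c_1\kappa/(2C_1)$. ∎

## 6. Sharpness of the lower bound

### 6.1. One small subsystem

When one party is small, the necessary condition of Lemma 2.2 is asymptotically sufficient.

**Proposition 6.1.** *Suppose $\alpha\to0$, and let $k=k(n)\ge2$ satisfy $l/k=O(\sqrt s)$. Then $\mathbb P(q_k\le-\delta\eta,\ k^*<k)\to0$ for every $\delta>0$.*

*Proof.* Fix $x$. We parametrize $\mathcal C_k$ by $\psi$ so that $R_0$ is essentially a trigonometric polynomial of degree one.

If $s=l$, use $H(\mathbf e,b_k(\phi))$ with
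$$\tan\frac\psi2=\nu\tan\frac\phi2,\qquad\nu=\Big(1+\frac{4\theta}{k(z_0^2-1)}\Big)^{1/2}.$$
The $B$ block of $R_0$ is $(z_0+K_B\otimes\hat b)/(z_0^2-|b|^2)$. Its denominator equals $(z_0^2-1)(\cos^2\frac\phi2+\nu^2\sin^2\frac\phi2)$. So $R_0$ is a combination of $1,\cos\psi,\sin\psi$, and $(\partial^3+\partial)R_0=0$ with $\partial=d/d\psi$.

If $s=m$, then $1/k=O(\sqrt s/n)$. Write $\mathcal C_k$ in polar form,
$$\rho(\psi)=\frac{\cos\psi}k+\sqrt{\theta^2-\frac{\sin^2\psi}{k^2}}=1-\frac{1-\cos\psi}k+O(k^{-2})\quad\text{in }C^3 .$$
Use $H(\mathbf e_\psi,\rho(\psi)\mathbf e)$, which gives the same value of $\Lambda$ as $H(\mathbf e,\rho(\psi)\mathbf e_\psi)$. Here $\|(\partial^3+\partial)R_0\|=O(k^{-2})$.

In both cases the family is admissible, since $l/k=o(N^{1/3})$. For $j=1,2,3$ we have $\|\partial^jR_0\|_2=O(\sqrt s)$, while $\partial^jM_1$ and $\partial^jM_2$ are initially $O(l/(kN))$. So the family is regular and $\mathcal E_0(\partial^3+\partial)=O(\alpha^2)$. With probability at least $1-C/x$, all flows for $\psi\in[0,\pi]$ are good. We work on this event.

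Every smooth function $f$ satisfies
$$f(\psi)=f(0)+f'(0)\sin\psi+f''(0)(1-\cos\psi)+\int_0^\psi(1-\cos(\psi-t))\,(f'''+f')(t)\,dt .$$
By Lemma 3.2, the integral is $O_P(N^{2/3}\alpha^2)\psi^2$ for $f=R_T$, and $O_P(N^{-2/3}\alpha^2)\psi^2$ for $f=z_T$. The first two derivatives of $R_T$ at zero have norm $O_P(N^{2/3}\alpha)$.

The three facts in the proof of Proposition 5.1 hold for the present family too. They give
$$\|R_T(\psi)\|=\|R_T(0)\|+(1-\cos\psi)\,\zeta_0+O_P(N^{2/3}\alpha^2)\psi^2,$$
where $\zeta_0=O_P(N^{2/3}\alpha)$ does not depend on $\psi$. Hence, uniformly in $\psi$,
$$\Lambda(\psi)-\lambda=(1-\cos\psi)\,\zeta+o_P(\eta)\psi^2,\qquad\zeta=z_T''(0)+\zeta_0\|R_T(0)\|^{-2}.$$

Let $\psi\to0$ and compare with Lemma 2.2. We find $\zeta=\phi'(0)^2q_k+o_P(\eta)$, where $\phi'(0)$ is $1/\nu$ or $1/\theta$, and so is of order one. Thus $q_k\le-\delta\eta$ implies $\Lambda\le\lambda$ on $\mathcal C_k$, outside an event of probability $C/x+o(1)$. Apply Lemma 2.1 and let $x\to\infty$. ∎

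**Theorem 6.2.** *Let $w$ be as in (2.1), let $c_\sigma=(w^2-1)/(4w)$, and set $1/\infty=0$. As $n\to\infty$:*

*(a) If $l$ is fixed, then for every $k\ge2$,*
$$\mathbb P(k^*\ge k)\to\mathbb P\left(\frac{\Gamma_l-\Gamma_l'}{\Gamma_l+\Gamma_l'}\le\frac{2w}{k(w^2-1)+2}\right).$$

*(b) If $m$ is fixed, then $n/k^*$ converges in distribution to $c_\sigma(\Gamma_m-\Gamma_m')_+$.*

*(c) If $s\to\infty$ and $s=o(n^{2/3})$, then $l/(\sqrt s\,k^*)$ converges in distribution to $\sqrt2\,c_\sigma Z_+$, where $Z$ is standard normal.*

*Proof.* Here $\eta\sim\sqrt s/n$. Suppose that $l/k=O(\sqrt s)$ and that $nq_k/\sqrt s$ has a limit law with no atom at zero. Then Lemma 2.2 and Proposition 6.1 give $\mathbb P(k^*\ge k)-\mathbb P(q_k\le0)\to0$.

In case (a), Proposition 4.2 shows that $nq_k$ converges in distribution to a positive multiple of
$$\big(k(w^2-1)+2\big)(\Gamma_l-\Gamma_l')-2w(\Gamma_l+\Gamma_l').$$
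In cases (b) and (c), fix $t>0$ and take $k=\lceil l/(t\sqrt s)\rceil$, which tends to infinity. Then
$$\frac{nq_k}{\sqrt s}=\frac{2w}{w^2+1}\Big(c_\sigma\frac{\Gamma_s-\Gamma_s'}{\sqrt s}-t\Big)+o_P(1).$$
The event $k^*\ge k$ is the event $l/(\sqrt s\,k^*)\le t$. For (c), apply the central limit theorem. ∎

**Remark.** For $\sigma=1$ and $l=2$, part (a) reads $\mathbb P(k^*\ge k)\to\frac12+\frac34t-\frac14t^3$ with $t=\sqrt3/(k+1)$. In all three cases, the limit law of $\kappa/k^*$ has an atom of mass $1/2$ at zero. The next theorem therefore fails for $s=o(n^{2/3})$.

### 6.2. Two large subsystems

**Theorem 6.3.** *For every $\sigma,\delta>0$ there is $C$ such that, for every deterministic sequence of bipartitions with $s/n^{2/3}\to\infty$,*
$$\liminf_{n\to\infty}\mathbb P(k^*\le C\kappa)\ge1-\delta .$$

*Proof.* We test many points of $\mathcal C_k$. At each one, a small planted perturbation raises the top eigenvalue. Planting at a randomly chosen point turns out to be undetectable, so some point must have a high eigenvalue already.

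Fix $x$ and an integer $L\ge x+1$, and let $k=\lceil2L^4\kappa\rceil+2$. For $1\le i\le L$, let $b_i\in\mathcal C_k$ have argument $\psi_i=iL/\alpha$. These arguments lie in $[0,1]$ for large $n$, as $\alpha\to\infty$. By (2.2), $(k-2)(1-|b_i|)\le\psi_i^2$. Also $l\le2\kappa n^{1/3}\alpha^2$. So each $H_i=H(\mathbf e,b_i)$ is admissible. Let $R^i$ be its flow.

*The perturbations.* If $\tau_i\ge t_1$, choose measurably a unit top eigenvector $y_i$ of $R^i_{t_1}$, and put $X_i=\operatorname{Re}\operatorname{Tr}_2(y_iy_i^*)$. Otherwise put $X_i=0$. In the first case $X_i$ is real and positive semidefinite with trace one, and
$$X_i\otimes I_2\ge\tfrac14y_iy_i^*,\qquad X_i\le\operatorname{Tr}_2R^i_{t_1}/\|R^i_{t_1}\| .$$
By (3.3) and Lemma 3.4,
$$\mathbb E\operatorname{Tr}X_iX_j\le Cx^3/L\qquad(i\ne j). \tag{6.1}$$

*Their effect.* By (3.4), good flows have $z_T\ge E_1:=E+c_1x^2N^{-2/3}$ for some constant $c_1>0$. Let $\mathcal A$ be the set of real symmetric $V$ with $\max_i\lambda_{\max}(H_i+V)\le E_1$.

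Apply Lemma 3.1 to $\log y_i^*R^iy_i$ from time $t_1$ on. With probability at least $1-Ce^{-cx}$, flow $i$ is good and $y_i^*R_T^iy_i\ge cN^{2/3}/x^2$. Take $\beta=C_2x^2N^{-2/3}$ with $C_2$ large. On this event $\frac\beta4y_i^*R^i_Ty_i>1$, so $z^i_T-H_i-W-\frac\beta4y_iy_i^*$ has a negative eigenvalue. Hence
$$\mathbb P(W+\beta X_i\in\mathcal A)\le Ce^{-cx}. \tag{6.2}$$

*Removing them.* The increment $W'=W-W_{t_1}$ is independent of the past and has density proportional to $\exp(-N^{4/3}\operatorname{Tr}W'^2/4)$. The probability in (6.2) therefore equals $\mathbb E[Z_i\mathbf 1_{W\in\mathcal A}]$, where
$$Z_i=\exp\Big(\tfrac14N^{4/3}\big(2\beta\operatorname{Tr}X_iW'-\beta^2\operatorname{Tr}X_i^2\big)\Big).$$
We have $\mathbb EZ_i=1$ and $\mathbb EZ_iZ_j=\mathbb E\exp(\frac12C_2^2x^4\operatorname{Tr}X_iX_j)$. Since $0\le\operatorname{Tr}X_iX_j\le1$, (6.1) gives $\operatorname{Var}(L^{-1}\sum_iZ_i)\le C_x/L$. Averaging (6.2) over $i$, we obtain
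$$\mathbb P(W\in\mathcal A)\le Ce^{-cx}+\sqrt{C_x/L}.$$

If $W\notin\mathcal A$ and $\lambda\le E_1$, then $k^*<k$ by Lemma 2.1. Proposition 4.1 gives $\mathbb P(\lambda>E_1)\le C/x^2$. Choose first $x$ and then $L$ large, and note that $k\le(2L^4+6)\kappa$. ∎

### 6.3. Arbitrary bipartitions

**Theorem 6.4.** *For every $\sigma>0$ and every deterministic sequence of bipartitions, there is $C$ with $\liminf_{n\to\infty}\mathbb P(k^*\le C\kappa)>0$.*

*Proof.* Otherwise $k^*/\kappa\to\infty$ in probability along a subsequence. Pass to a further subsequence on which $\alpha$ converges in $[0,\infty]$ and each of $m,l$ is constant or tends to infinity. Theorem 6.2 excludes the limit $0$, and Theorem 6.3 excludes the limit $\infty$.

In the remaining case, $\mathcal D\ge\eta$ with probability bounded below, by Proposition 4.2. By permutation symmetry of the modes, $\mathbb E|v^*K_Bv|\le l/n=\kappa\eta$. So for large $C$, the two bounds $\mathcal D\ge\eta$ and $v^*K_Bv\le C\kappa\eta$ hold together with probability bounded below. Lemma 2.2 then gives $k^*\le1+C\kappa\le(C+2)\kappa$, a contradiction. ∎

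The limit law of $k^*/\kappa$ when $s$ is of order $n^{2/3}$ or larger remains open.
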